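# Weakly Efficient Sets Determine a Proper Polyhedral Cone in $\mathbb R^n$, $n\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Phu (2005), the weakly efficient set of a closed convex set in $\mathbb R^2$ with a bounded section is homeomorphic to an interval, whatever the ordering cone. We show that in higher dimensions the topological types of weakly efficient sets can determine the cone completely. For every pointed polyhedral cone $C\subset\mathbb R^n$ with nonempty interior, $n\ge4$, we construct a compact convex set $A$ with the following property. If $E^w(A|C)$ is homeomorphic to the weakly efficient set of a closed convex set w.r.t. another such cone $D\subset\mathbb R^n$, then a linear automorphism takes every extreme ray of $C$ to an extreme ray of $D$. Consequently, $C$ and $D$ have the same weakly efficient sets up to homeomorphism if and only if they are linearly isomorphic. In $\mathbb R^3$ we prove that the number of facets is determined.

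## 1. Some Theorems on Weakly Efficient Sets

Let $A\subset\mathbb R^n$ be a nonempty closed convex set and $C\subset\mathbb R^n$ a convex cone. The *efficient set* $E(A|C)$ consists of all $a\in A$ with $A\cap(a-C)=\{a\}$. If $\operatorname{int}C\ne\emptyset$, the *weakly efficient set* is $E^w(A|C)=E(A|\operatorname{int}C\cup\{0\})$.

A cone is *proper* if it is closed, convex and pointed and has nonempty interior. Let $C^*$ be the set of linear functionals that are nonnegative on $C$, and let $A_u$ be the set of minimizers of a functional $u$ on $A$. For proper $C$, the set $E^w(A|C)$ is closed, and separation gives

$$E^w(A|C)=\bigcup_{u\in C^*\setminus\{0\}}A_u. \tag{1}$$

In the plane, the topology of these sets is completely known. The following result extends earlier ones of Luc [4, 5], Huy, Phuong and Yen [3], and Huy [2].

**Theorem 1.** [7, Theorem 3 and Corollary 4] *Let $A\subset\mathbb R^2$ be closed and convex, let $C\subset\mathbb R^2$ be a nontrivial pointed convex cone, and let $A\cap(a-C)$ be bounded for some $a\in A$. Then $E(A|C)$ is homeomorphic to a nonempty closed interval, and so is $E^w(A|C)$ if $\operatorname{int}C\neq\emptyset$.*

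In higher dimensions, Peleg [6] proved that efficient sets w.r.t. the orthant are contractible. Luc [4] extended this to other cones under suitable assumptions and proved arcwise connectedness of weakly efficient sets. These results describe properties shared by many cones, but they do not tell which spaces occur for a given cone.

As Phu points out in [7, Section 3], the earlier planar proofs reduce the cone to the quadrant by a linear transformation. For $n\ge3$ there are infinitely many linear isomorphism classes of proper cones. Since the conclusions are topological, one may still hope to reduce to a few model cones by changing the feasible set and allowing an arbitrary homeomorphism.

To make this precise, let $\mathcal W(C)$ be the class of spaces homeomorphic to $E^w(A|C)$ for some nonempty closed convex $A\subset\mathbb R^n$. All proper cones in $\mathbb R^2$ have the same class. Our main result shows that, for proper polyhedral cones in dimension at least four, no reduction other than the linear one preserves this class.

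**Theorem 2.** *Let $n\ge4$ and let $C\subset\mathbb R^n$ be a proper polyhedral cone. There exists a nonempty compact convex set $A\subset\mathbb R^n$ with the following property. Assume that*

($A_1$) *$D\subset\mathbb R^n$ is a proper polyhedral cone and $B\subset\mathbb R^n$ is closed and convex,*

($A_2$) *$E^w(B|D)$ is homeomorphic to $E^w(A|C)$.*

*Then some linear automorphism $L$ of $\mathbb R^n$ maps every extreme ray of $C$ onto an extreme ray of $D$. In particular, $D$ has at least as many extreme rays as $C$, and $D=L(C)$ if the two numbers are equal.*

The homeomorphism in ($A_2$) is not required to respect the order or to extend beyond $E^w(A|C)$.

A much simpler space detects the number of facets, already in $\mathbb R^3$. Let $X_k$ consist of $k$ segments with one common endpoint, together with a solid triangle attached by a vertex to the other endpoint of each segment.

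**Theorem 3.** *Let $n\ge3$ and let $C\subset\mathbb R^n$ be a proper cone. Then $X_k\in\mathcal W(C)$ if and only if $C$ is nonpolyhedral or has at least $k$ facets.*

Suppose that $C,D\subset\mathbb R^n$ are proper, $n\ge4$, $C$ is polyhedral, and $\mathcal W(C)=\mathcal W(D)$. Theorem 3 shows that $D$ is polyhedral, so Theorem 2 applies in both directions. This gives the nontrivial implication in the following statement.

**Corollary 4.** *Let $n\ge4$ and let $C,D\subset\mathbb R^n$ be proper cones, at least one of them polyhedral. Then $\mathcal W(C)=\mathcal W(D)$ if and only if $C$ and $D$ are linearly isomorphic.*

For example, the cones in $\mathbb R^4$ over pentagonal pyramids all have the same face lattice. They give continuum many different classes $\mathcal W(C)$, because there are continuum many projectively inequivalent convex pentagons.

We know of no earlier result recovering an ordering cone from the topology of its weakly efficient sets. Our proof lets free arcs of $E^w(A|C)$ accumulate on certain faces of $A$. This forces the homeomorphism to be projective on each of these faces, and the way they meet then forces it to be affine. Two ideas come from elsewhere. Zielinski [10] encoded affine structure in the homeomorphism type of a compact space by marking subsets with accumulating pieces. The passage from segments to projective maps is a local form of the fundamental theorem of projective geometry (see [1] for its history). We use the following case of Shiffman's theorem [9, Theorem 3].

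> **(S)** Let $U\subset\mathbb R^d$, $d\ge2$, be open and connected, and let $\mathcal L$ be an open family of lines meeting $U$ whose union contains $U$. A continuous injection $U\to\mathbb R^d$ that maps $l\cap U$ into a line for every $l\in\mathcal L$ is the restriction of a projective transformation.

## 2. Proof of Theorem 2

A *ridge* of a proper polyhedral cone in $\mathbb R^n$ is a face of dimension $n-2$. A set is *parallel* to a ridge $R$ if its affine hull is a translate of $V_R:=\operatorname{span}R$. Relative interiors are denoted by $\operatorname{ri}$.

In Steps 1–3, $B$ and $D$ satisfy ($A_1$), and $W':=E^w(B|D)$ is nonempty and compact. Steps 1 and 2 do not need $n\ge4$.

**Step 1: Branches.** Write $D=\{g_1\ge0,\dots,g_s\ge0\}$ with one functional for each facet. For $u\in D^*\setminus\{0\}$, we have

$$y\in B_u,\quad x\in B,\quad y-x\in D\quad\Longrightarrow\quad[x,y]\subset B_u\subset W'. \tag{2}$$

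Since $W'$ is nonempty and bounded, (2) shows that $B$ has no nonzero recession direction in $-D$. Hence $B\cap(b-D)$ is compact for every $b\in B$. Minimizing $g_1+\dots+g_s$ on it gives a point $e\in W'$ with $b-e\in D$.

A *branch at* $x\in W'$ is a set $U\subset W'\setminus\{x\}$ that is open in $W'$ and for which $U\cup\{x\}$ is compact. It is open and closed in $W'\setminus\{x\}$, so it contains every connected subset of $W'\setminus\{x\}$ that it meets.

*Claim 1. If $U$ is a branch at $x$, then either $\emptyset\neq B_{g_i}\subset U$ for some $i$, or every $y\in U$ satisfies $y-x\in D$ and $[x,y]\subset U\cup\{x\}$.*

If $U\subset x+D$, the second alternative follows from (2). Otherwise some $g=g_i$ attains its minimum over $U\cup\{x\}$ at a point $z\in U$ with $g(z)<g(x)$.

Suppose that $g(b)<g(z)$ for some $b\in B$. Put $z_k=z+(b-z)/k$ and choose $e_k\in W'$ with $z_k-e_k\in D$. Along a subsequence, $e_k\to e\in W'$ and $z-e\in D$. By (2), $[e,z]\subset W'$, and $g<g(x)$ on this segment. Thus $e\in U$, and so $e_k\in U$ for large $k$ in the subsequence. But $g(e_k)\le g(z_k)<g(z)$, a contradiction.

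Therefore $z\in B_g$. The convex set $B_g\subset W'$ avoids $x$, so it lies in $U$.

**Step 2: Whiskers.** A *whisker* of a space is an arc $I$ in it, with endpoints called the *root* and the *tip*, such that $I$ minus its root is open in the space. Homeomorphisms preserve whiskers.

*Claim 2. In a family of pairwise disjoint whiskers of $W'$, all but finitely many are segments $[x,y]$, with root $x$, such that $y-x$ lies in a ridge of $D$. For each of these segments there is $u\in D^*\setminus\{0\}$ with*

$$[x,y]\subset B_u\subset\operatorname{aff}\{x,y\}. \tag{3}$$

By Claim 1, all but at most $s$ of the whiskers contain the segment from root $x$ to tip $y$ and satisfy $y-x\in D$. Being arcs, they equal this segment. Choose $u\in D^*\setminus\{0\}$ with $y\in B_u$. Then $[x,y]\subset B_u$ by (2).

Since $(x,y]$ is open in the convex set $B_u$, this set lies in a line and has $y$ as an endpoint. This proves (3), and shows that one set $B_u$ contains at most two of the whiskers. If $y-x$ lies in no ridge, then $u(y-x)=0$ forces $u$ to be a positive multiple of some $g_i$. Hence there are at most $2s$ further exceptions.

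**Step 3: Marked plates.** Let $A$ be compact and convex, put $W=E^w(A|C)$, and let $\varphi:W\to W'$ be a homeomorphism.

A *plate* is a compact convex set $\Phi$ parallel to a ridge $R$ of $C$. A segment $[x,y]\subset\operatorname{ri}\Phi$ is *admissible* if $y-x\in\operatorname{ri}R$. The plate is *marked* if $\Phi\subset W$ and, for every admissible $[x,y]$, there are pairwise disjoint straight whiskers $[x_k,y_k]$ of $W$ with roots $x_k\to x$ and tips $y_k\to y$.

*Claim 3. For every marked plate $\Phi$ there is a ridge $R'$ of $D$ such that:*

(a) *$\varphi(\Phi)$ is parallel to $R'$, and $\varphi(y)-\varphi(x)\in R'$ for every admissible $[x,y]$;*

(b) *$\varphi=N/\lambda$ on $\Phi$, where $N$ is an affine map and $\lambda$ is an affine function without zeros on $\Phi$;*

(c) *if $\pi':\mathbb R^n\to\mathbb R^2$ is linear with kernel $V_{R'}$, then the point $\pi'(\varphi(\Phi))$ is an extreme point of $\pi'(B)$.*

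By Claim 2 and continuity, $\varphi$ maps an admissible $[x,y]$ onto $[\varphi(x),\varphi(y)]$, and $\varphi(y)-\varphi(x)$ lies in some ridge $R'$. Suppose that $[x,z]$ and $[z,y]$ are admissible too. Then $\varphi(z)-\varphi(x)$ and $\varphi(y)-\varphi(z)$ lie in $D$, and their sum lies in the face $R'$. Thus $\varphi(z)\in\varphi(x)+R'$.

It follows that each point of $\operatorname{ri}\Phi$ has a neighborhood in $\Phi$ that is mapped into a flat parallel to a ridge. By invariance of domain, the image is open in that flat. The flat is therefore locally constant, hence constant. This proves (a).

By (S), $\varphi$ is projective on $\operatorname{ri}\Phi$. Write it as $N/\lambda$, where $(\lambda,N)$ vanishes nowhere on $\operatorname{aff}\Phi$. The identity $N=\lambda\varphi$ extends to $\Phi$, so $\lambda$ has no zero there. This proves (b).

For fixed $x\in\operatorname{ri}\Phi$, the differences in (a) form an open subset of $V_{R'}$, so they lie in $\operatorname{ri}R'$. This set is open in the union of the ridges of $D$. Hence the whiskers approaching an admissible segment satisfy $\varphi(y_k)-\varphi(x_k)\in\operatorname{ri}R'$ for large $k$. The corresponding functionals in (3) vanish on $R'$ and so factor through $\pi'$. By (3), $\pi'(\varphi(x_k))$ is then an exposed point of $\pi'(B)$. These points converge to $\pi'(\varphi(\Phi))$. Since the extreme points of a planar convex set form a relatively closed subset of it, (c) follows.

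**Step 4: How to mark plates.** Let $A^0$ be compact and convex, and let $\mathcal P$ be a countable family of plates. Suppose that each $\Phi\in\mathcal P$, parallel to $R$, comes with a segment

$$J_\Phi=\{u+\sigma v:0\le\sigma\le1\}\subset C^*,$$

where $u,v$ are linearly independent and vanish on $R$. Assume that the union of these segments is bounded and that

$$A^0_g=\Phi\quad\text{for }g\in J_\Phi,\qquad A^0_g\cap\operatorname{ri}\Phi=\emptyset\quad\text{for }g\in\overline{\bigcup_{\Psi\ne\Phi}J_\Psi}. \tag{4}$$

*Claim 4. There is a compact convex set $A\supset A^0$ such that every member of $\mathcal P$ is marked in $W=E^w(A|C)$.*

Enumerate $\mathcal P$ and consider its $j$-th member $\Phi$. Put $u_\sigma=u+\sigma v$ and $\mu_\sigma=\min_{A^0}u_\sigma$. Choose vectors $a,b$ with $u(a)=v(b)=1$ and $u(b)=v(a)=0$, and let $d(\tau)=\tau^2a-2\tau b$. Then

$$u_\sigma(x+d(\tau))=\mu_\sigma-\sigma^2+(\tau-\sigma)^2\qquad(x\in\Phi,\ 0\le\sigma\le1). \tag{5}$$

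Take admissible segments $[x_k,y_k]$ such that every admissible segment is the limit of a subsequence. Take pairwise disjoint nondegenerate compact intervals $T_k\subset(0,1)$ with midpoints $\tau_k$, and put

$$I_k=[x_k,y_k]+d(\tau_k),\qquad\gamma_k=x_k+d(T_k).$$

We choose $T_k$ so close to $0$ that $|d|\le1/(j+k)$ on $T_k$, and that $g>\min_{A^0}g$ on $I_k\cup\gamma_k$ for all $g\in J_\Psi$, $\Psi\ne\Phi$. The latter is possible by (4) and compactness.

Do this for every plate, and let $\Sigma$ be the union of $A^0$ and all the sets $I_k,\gamma_k$. Any neighborhood of $A^0$ contains all but finitely many of them. Hence $\Sigma$ and $A:=\operatorname{conv}\Sigma$ are compact. By (5), $A_{u_0}=\Phi$ and $A_{u_{\tau_k}}=I_k$. Thus these sets lie in $W$, and the $I_k$ are pairwise disjoint.

It remains to show that $I_k$ is a whisker with root $r_k=x_k+d(\tau_k)$. Let $A^-$ be the convex hull of the compact set obtained by deleting $I_k\setminus\{r_k\}$ from $\Sigma$. By (5), $A^-\cap I_k=\{r_k\}$.

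Let $z\in W\setminus A^-$, say $z\in A_g$ with $g\in C^*\setminus\{0\}$. Then $A_g$ contains a point of $I_k\setminus\{r_k\}$. As in (2), we get $r_k\in A_g$ and $g(y_k-x_k)=0$. Since $y_k-x_k\in\operatorname{ri}R$, the functional $g$ vanishes on $R$, so $g=\alpha u+\beta v$. Minimality of $g$ at $r_k$ along $\gamma_k$ gives $\beta=\alpha\tau_k$. Thus $g$ is a positive multiple of $u_{\tau_k}$, and $z\in I_k$. Consequently $I_k\setminus\{r_k\}=W\setminus A^-$ is open in $W$.

**Step 5: Transversal ridges.** If $C$ is simplicial, Theorem 2 is trivial, because $D$ has $n$ linearly independent extreme rays. So let

$$C=\{f_1\ge0,\dots,f_m\ge0\},\qquad m>n,$$

with distinct facets $C_j=C\cap\ker f_j$. For a ridge $R=C_i\cap C_j$, $i<j$, put $\pi_R=(f_i,f_j)$, so that $\ker\pi_R=V_R$. Number the facets so that $R_0=C_1\cap C_2$ is a ridge, and write $\pi=\pi_{R_0}$ and $V=V_{R_0}$.

Call a ridge $R$ *transversal* if $V+V_R=\mathbb R^n$. This is equivalent to $\pi(V_R)=\mathbb R^2$, and also to $\pi_R(V)=\mathbb R^2$. Let $\mathcal T$ be the set of transversal ridges.

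Let $j\ge3$. Since $f_j\notin\operatorname{span}\{f_1,f_2\}$, the cone $\pi(C_j)\subset\mathbb R^2_+$ is two-dimensional. If a ridge $R\subset C_j$ is not transversal, some nonzero combination of $f_1,f_2$ vanishes on $R$. It has constant sign on $C_j$, and its zero set there is $R$. As $\pi(R)\ne\{0\}$, the ridge $R$ is the part of $C_j$ lying over one of the two boundary rays of $\pi(C_j)$.

Now $C_j$ contains at least $n-1$ ridges, so at least $n-3$ of them are transversal. This holds for each of the $m-2\ge3$ facets with $j\ge3$, and a ridge lies in only two facets. Therefore

$$|\mathcal T|\ge2,\qquad V\cap\bigcap_{R\in\mathcal T}V_R=\{0\},\qquad\text{and, if }n\ge5,\quad\sum_{R\in\mathcal T}V_R=\mathbb R^n. \tag{6}$$

Moreover, for each nontransversal ridge $R\subset C_j$, $j\ge3$, there is a transversal ridge $S\subset C_j$ with

$$\dim(R\cap S)=n-3,\qquad\pi(R\cap S)=\pi(R). \tag{7}$$

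Indeed, the facets of $R$ span $V_R$, so $\pi$ is nonzero on one of them. This facet is $R\cap S$ for another ridge $S\subset C_j$, which cannot lie over the other boundary ray.

**Step 6: Construction of $A$.** Consider the quarter circle

$$\Gamma=\{y\in[0,1]^2:|y-(1,1)|=1\}.$$

It meets every ray of $\mathbb R^2_+$. For $y\in\Gamma$, the functional $\ell_y=\langle(1,1)-y,\cdot\rangle$ has $y$ as its only minimizer on $\Gamma$. Its coefficients are nonnegative, and they are positive unless $y$ is an endpoint.

Choose a compact set $Y\subset\Gamma$ with exactly one accumulation point $y_\infty$, which is not an endpoint. We require $Y\setminus\{y_\infty\}$ to contain five points of $\operatorname{int}\pi(R)$ for each $R\in\mathcal T$, and a point of the ray $\pi(R)$ for each nontransversal $R\neq R_0$. Put $\Omega=\operatorname{conv}Y+[0,1]^2$.

For a functional $g$ that does not vanish on $V$, let $p(g)$ be its minimizer on the unit sphere of $V$. For each $R\in\mathcal T$, choose $y_R\in\Gamma$, not an endpoint, and put $h_R=\ell_{y_R}\circ\pi_R$. Since $\pi_R(V)=\mathbb R^2$, we can arrange that the points $p(h_R)$ differ from one another and from $p(f_3),\dots,p(f_m)$.

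Choose also a compact set $Y_R\subset\Gamma$ whose only accumulation point is $y_R$, and a linear map $q_R:\mathbb R^n\to\mathbb R^{n-4}$ such that $(\pi,\pi_R,q_R)$ is invertible. For a large radius $r$, define

$$K=\{x\in C:\pi(x)\in\Omega,\ |x|\le r\},$$
$$K_R=\{x:\pi(x)\in\Omega,\ \pi_R(x)\in\operatorname{conv}Y_R,\ |q_R(x)|\le1\}.$$

Let $A^0$ be the convex hull of the finitely many *blocks*

$$tp(f_j)+K\quad(j\ge3),\qquad tp(h_R)+K_R\quad(R\in\mathcal T).$$

Here $t$ is so large that distinct blocks are disjoint, and that all functionals near $f_j$ or $h_R$ attain their minimum over $A^0$ only in the corresponding block. Note that $\pi(A^0)=\Omega$.

The family $\mathcal P$ consists of the following sets, each listed once:

$$\begin{aligned}
H_y&=A^0\cap\pi^{-1}(y), && y\in Y\setminus\{y_\infty\},\\
P_{R,y}&=tp(h_R)+\big(K_R\cap\pi_R^{-1}(y)\big), && R\in\mathcal T,\ y\in Y_R\setminus\{y_R\}\text{ close enough to }y_R,\\
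Q_{j,R}&=tp(f_j)+(K\cap R), && j\ge3,\ R\subset C_j\text{ a ridge}.
\end{aligned}$$

We call the sets $H_y$ *hubs*. For $y\in Y$, the set $\Omega$ contains $y+[0,1]^2$, and in particular $[y,2y]$. Hence, if $r$ is large enough, all the listed sets have dimension $n-2$. They are plates parallel to $R_0$, $R$ and $R$, respectively, and every ridge of $C$ occurs. They meet as follows.

- (I$_1$) Every hub meets every $P_{R,y}$ in a convex set of dimension $n-4$.
- (I$_2$) If $R$ is transversal, $Q_{j,R}$ meets five hubs in convex sets of dimension $n-4$.
- (I$_3$) If $R$ is not transversal, $Q_{j,R}$ meets a hub, and also the plate $Q_{j,S}$ given by (7), in convex sets of dimension $n-3$. Their affine hulls differ, since $\pi$ is constant only on the first.

We now verify (4). If $y$ is isolated in $Y$, every $\ell$ near $\ell_y$ with positive coefficients has $y$ as its only minimizer on $\Omega$. So $\ell\circ\pi$ exposes $H_y$. Likewise, the functionals $\ell\circ\pi_R$ with $\ell$ near $\ell_y$ expose $P_{R,y}$. If $R=C_i\cap C_j$, then $f_j+\varepsilon f_i$ exposes $Q_{j,R}$ for all small $\varepsilon>0$.

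Choose the segments $J_\Phi$ among these functionals so that they converge to $\ell_{y_\infty}\circ\pi$ along the hubs, and to $h_R$ along the plates $P_{R,y}$. Their union is bounded, and the closure in (4) adds only these finitely many limit functionals. Each limit functional exposes an $(n-2)$-dimensional face of $A^0$ that is not in $\mathcal P$. Thus every $g$ in that closure exposes an $(n-2)$-dimensional face different from $\Phi$, and such a face misses $\operatorname{ri}\Phi$.

This proves (4), and we take $A$ from Claim 4. From now on, $\varphi:W\to W'$ is a homeomorphism given by ($A_2$).

**Step 7: Formulas for $\varphi$.** Let $(\Phi_k)$ be the sequence of hubs, or the sequence of plates $P_{R,y}$ for one fixed $R$. After passing to a subsequence, the ridge $R'$ in Claim 3 does not depend on $k$. For a linear map $\pi':\mathbb R^n\to\mathbb R^2$ with kernel $V_{R'}$, the map $\pi'\circ\varphi$ has a constant value $y'_k$ on $\Phi_k$.

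No value occurs infinitely often. Indeed, slicing a block $tp(h_R)+K_R$ gives $(n-2)$-dimensional convex sets $Z_k\subset\Phi_k$ that are translates of one another. They converge in the Hausdorff metric to a further translate $Z\subset W$, disjoint from all of them. Suppose infinitely many $\varphi(Z_k)$ lie in one $(n-2)$-flat. Then $\varphi(Z)$ lies in this flat and has interior points in it, by invariance of domain. The sets $\varphi(Z_k)$ are convex by Claim 3(b) and converge to $\varphi(Z)$, so some of them meet $\varphi(Z)$. This contradicts injectivity.

Passing to a further subsequence, we make the $y'_k$ distinct. By Claim 3(c), no three of them are collinear. Call the remaining plates *selected*. We keep the symbol $\pi'$ for the map belonging to the hubs, and write $\pi'_R$ for the map belonging to the plates $P_{R,y}$.

Let $H_{y_k}$ be the selected hubs, with $\pi'\circ\varphi=y_k'$ on $H_{y_k}$. On a selected plate $P=P_{R,y}$, write $\varphi=N/\lambda$. On $P\cap H_{y_k}$, the affine map $(\lambda,\pi'N)$ takes values in the nonzero multiples of $(1,y'_k)$. By (I$_1$), its linear part maps $V\cap V_R$ into $\mathbb R(1,y'_k)$ for every $k$, hence to $0$. Therefore

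$$(\lambda,\pi'N)=M(1,\pi)\quad\text{on }P$$

for a $3\times3$ matrix $M$. This matrix sends each $(1,y_k)$ to a nonzero multiple of $(1,y'_k)$. Neither sequence contains three collinear points, so $M$ is invertible and is determined up to a scalar, independently of $P$ and $R$.

Fix such an $M$ and put $(\lambda_0,N_0)=M(1,\pi)$ on $\mathbb R^n$. We obtain

$$\lambda_0\varphi\text{ is affine on each selected }P_{R,y},\qquad\pi'\varphi=N_0/\lambda_0\text{ on the selected hubs}. \tag{8}$$

The same argument applies with the two families interchanged, because $\pi_R$ maps the plates $P_{R,y}$ to distinct points of a circle. For each $R\in\mathcal T$, it gives an invertible matrix $M_R$ such that $(\lambda_R,N_R)=M_R(1,\pi_R)$ satisfies

$$\lambda_R\ne0\quad\text{and}\quad\pi'_R\varphi=N_R/\lambda_R\qquad\text{on the selected hubs}. \tag{9}$$

It also shows that, on each selected hub, every $\lambda_R$ is proportional to the denominator of $\varphi$.

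If some $\lambda_R$ is nonconstant, it is nonconstant on every hub, since $\pi_R(V)=\mathbb R^2$. The ratios $\lambda_S/\lambda_R$ on the selected hubs are then determined by the linear parts on $V$, so they do not depend on the hub. As three hubs affinely span $\mathbb R^n$, all the $\lambda_R$ are proportional on $\mathbb R^n$. This is also true if they are all constant. After rescaling the $M_R$, we may thus assume that $\lambda_R=\lambda_*$ for every $R\in\mathcal T$.

**Step 8: $\varphi$ is affine on the selected hubs.** We need an elementary fact.

*Claim 5. Let $\psi$ be an affine map of a flat $F$ onto $\mathbb R^2$, and let $\alpha,\beta,\gamma$ be affine functions on $F$. Suppose that $\alpha\beta=\gamma$ on convex sets spanning the fibers of $\psi$ over five distinct points of a circle. Then $\alpha\beta=\gamma$ on $F$, and $\alpha$ or $\beta$ is constant.*

The polynomial $\alpha\beta-\gamma$ vanishes on the five fibers. On any plane in $F$ that $\psi$ maps bijectively onto $\mathbb R^2$, it is therefore a multiple of the equation of the circle. Its quadratic part is a product of two real linear forms, so it is not definite. Hence the multiple is zero. Such planes cover $F$, which proves the claim.

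By (6), we can choose distinct $R,S\in\mathcal T$. Fix a selected plate $P=P_{R,y}$. On $P$, both $N_R$ and $\lambda_*=\lambda_R$ are constant. In contrast,

$$N_S\text{ is not constant on }P, \tag{10}$$

because $(\lambda_*,N_S)$ determines $\pi_S$, and $V_S\ne V_R$.

On the intersections of $P$ with the selected hubs, (9) gives

$$\lambda_0N_S=\lambda_*\,\pi'_S(\lambda_0\varphi).$$

The right-hand side is affine on $P$ by (8). Claim 5 and (10) show that $\lambda_0$ is constant on $P$. Since $\pi(V_R)=\mathbb R^2$, it is constant everywhere, and we normalize $\lambda_0=1$.

Next we show that $\lambda_*$ is constant. It is constant along the span of every transversal ridge, so for $n\ge5$ this follows from (6).

Let $n=4$. The set $\varphi(P)$ lies in a translate of the plane $\ker\pi'_R$, and $\pi'$ takes three noncollinear values on it. Hence $(\pi',\pi'_R)$ is invertible, and $\pi'_S=G_1\pi'+G_2\pi'_R$ for some $2\times2$ matrices $G_1,G_2$. By (8) and (9),

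$$N_S-G_2N_R=\lambda_*\,G_1N_0$$

on the selected hubs. By Claim 5, this holds on $\mathbb R^4$, and either $\lambda_*$ or $G_1N_0$ is constant. In the second case $N_S$ would be constant on $P$, contrary to (10). So $\lambda_*$ is constant.

Normalize $\lambda_*=1$, and consider the linear maps

$$\omega=(\pi,(\pi_R)_{R\in\mathcal T}),\qquad\omega'=(\pi',(\pi'_R)_{R\in\mathcal T}).$$

Now (8) and (9) say that $\omega'\circ\varphi=\rho\circ\omega$ on the selected hubs, where $\rho$ is an invertible affine map. By (6), $\omega$ is injective. Since the selected hubs affinely span $\mathbb R^n$, the range of $\omega'$ contains the $n$-dimensional flat $\rho(\omega(\mathbb R^n))$. Thus $\omega'$ is injective with exactly this range. So $\Lambda=(\omega')^{-1}\circ\rho\circ\omega$ is an affine automorphism of $\mathbb R^n$, and $\varphi=\Lambda$ on the selected hubs. Let $L$ be its linear part.

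**Step 9: $L$ preserves extreme rays.** We first show that $\varphi=\Lambda$ on every hub and every $Q_{j,R}$. On each plate, write $\varphi=N/\lambda$. We apply Claim 5 to the components of the identity $\lambda\Lambda=N$.

By (I$_1$), the equality $\varphi=\Lambda$ passes from the selected hubs to the selected plates $P_{R,y}$, and from these to all hubs. By (I$_2$), it then holds on $Q_{j,R}$ for transversal $R$.

If $R$ is not transversal, (I$_3$) shows that $\lambda\Lambda-N$ vanishes on two distinct hyperplanes $\{\alpha=0\}$ and $\{\beta=0\}$ of $\operatorname{aff}Q_{j,R}$. Hence $\lambda\Lambda-N=\alpha\beta\,c$ for a constant vector $c$. If $\lambda$ were nonconstant, comparison of the quadratic parts would give $L(V_R)\subset\mathbb Rc$. This is impossible, since $\dim V_R\ge2$. So $\lambda$ is constant, $c=0$, and again $\varphi=\Lambda$.

By Claim 3(a), for every ridge $R$ of $C$ there is now a ridge $R'$ of $D$ with

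$$L(R)\subset R'=D\cap L(V_R).$$

Let $F$ be an extreme ray of $C$. Every facet containing $F$ contains a ridge containing $F$, so $\bigcap_{R\supset F}V_R=\operatorname{span}F$. Therefore

$$\bigcap_{R\supset F}R'=D\cap L(\operatorname{span}F)=L(F),$$

where the last equality holds because $L(F)\subset D$ and $D$ is pointed. The left-hand side is a face of $D$. Hence $L(F)$ is an extreme ray of $D$. Since a proper cone is generated by its extreme rays, the last assertion of Theorem 2 follows as well. ∎

## 3. Proof of Theorem 3

**Step 1: Necessity.** Let $C$ be polyhedral with $m$ facets, and let $E^w(B|C)$ be homeomorphic to $X_k$. There are $k$ disjoint branches at the image $x$ of the center.

None of them satisfies the second alternative of Claim 1. Otherwise, every segment from $x$ to the image of its triangle would pass through the image of the attaching vertex, and the triangle would embed in a line. So each branch contains the nonempty set of minimizers of a facet functional. Hence $k\le m$.

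**Step 2: Sufficiency.** Fix $e\in\operatorname{int}C$, and let $\Theta=\{u\in C^*:u(e)=1\}$, a compact convex base of $C^*$.

Choose boundary points $c_1,\dots,c_k$ of $C$ such that each $c_i$ is annihilated by exactly one element of $\Theta$, and these $k$ elements are distinct. For polyhedral $C$, take relative interior points of distinct facets. In general, a closed convex set with nonempty interior is the intersection of its tangent halfspaces, that is, those that are the unique supporting halfspace at some boundary point [8, Theorem 18.8]. A nonpolyhedral $C$ thus has infinitely many of them, and the choice is again possible.

Take $\varepsilon>0$ so small that the sets $\{u\in\Theta:u(c_i)\le\varepsilon\}$ are pairwise disjoint and different from $\Theta$. Put

$$a_i=c_i-\varepsilon e,\qquad b_i=c_i-\tfrac\varepsilon2e,$$

and choose $u_i\in\Theta$ with $u_i(b_i)=0$. Since $n\ge3$, there is $b'_i\in\ker u_i$, linearly independent of $b_i$, with $|u(b'_i-b_i)|<\varepsilon/2$ for all $u\in\Theta$. Let

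$$\Delta_i=a_i+\operatorname{conv}\{0,b_i,b'_i\},\qquad A=\operatorname{conv}\Big(\{0\}\cup\bigcup_i\Delta_i\Big).$$

For $u\in\Theta$, at most one of the numbers $u(a_i)$ is nonpositive. Moreover, $u(a_i)\ge0$ implies $u(b_i)>0$ and $u(b'_i)>0$. Thus $A_u$ is $\{0\}$, a segment $[0,a_i]$, or a face of some $\Delta_i$.

The segment $[0,a_i]$ occurs when $u(c_i)=\varepsilon$, and $\Delta_i$ occurs for $u=u_i$. By (1), $E^w(A|C)$ is the union of these segments and triangles. As faces of the polytope $A$, they meet only at their common vertices. So their union is homeomorphic to $X_k$. ∎

## 4. Concluding Remarks

The infinite construction in Theorem 2 cannot be replaced by a finite one. If two cones are not linearly isomorphic, then weakly efficient sets having the property of Theorem 2 for these cones are not homeomorphic. But there are only countably many homeomorphism types of finite simplicial complexes. Hence, apart from countably many isomorphism classes of cones, $E^w(A|C)$ cannot be triangulable. In particular, $A$ can then be neither a polytope nor a semialgebraic set.

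The assumption $n\ge4$ ensures that ridges have dimension at least two, as (S) requires. In $\mathbb R^3$, Theorem 3 shows that $\mathcal W(C)$ determines the number of facets of a proper polyhedral cone. This determines the cone when it has three or four facets. We do not know whether Corollary 4 holds in $\mathbb R^3$ for five or more facets.

Our results concern efficient sets w.r.t. the nonclosed pointed cones $\operatorname{int}C\cup\{0\}$. The whiskers of Step 4 consist, apart from their roots, of points that are dominated w.r.t. $C$ itself. So the proof does not decide whether the sets $E(A|C)$ also determine a closed cone $C$.
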